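# Beyond Rank-One Models: An Entropy Law for Adaptive Pairwise Alignment Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlaps between sequencing reads are commonly estimated by counting min-hash collisions. The collisions that one hash function produces on different reads are dependent, and earlier work exploits this through a rank-one model and a bandit algorithm. We determine, up to logarithmic factors, how much can be gained from dependence of any kind. Let $Y\in\{0,1\}^n$ be the collision pattern of a random hash function, or the answers of a random crowd worker. For each sample of $Y$ we choose a set of entries and pay for each entry. We prove that, for every distribution of $Y$, estimating all $n$ means to within $\epsilon$ with confidence $1-\delta$ costs $\tilde\Theta\big((\mathsf H(Y)/\epsilon^2+n/\epsilon)\ln(1/\delta)\big)$ entries, where $\mathsf H$ is Shannon entropy. The upper bound turns any probabilistic model, right or wrong, into a valid estimator whose cost is set by the model's log-loss. The lower bound turns any valid algorithm into a predictor of the entries it does not read. We also determine, up to logarithmic factors, the cost of identifying the $k$ largest means under arbitrary dependence.

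## 1 Introduction

Long-read assembly begins by finding the pairs of reads that overlap. Aligning all pairs is too slow, so pairs are first screened with hash functions [3]. Fix a reference read $S_0$ and reads $S_1,\dots,S_n$. Let $h(S)$ be the least value that a random hash function $h$ takes on the $k$-mers of $S$. The collision indicator
$$Y_i=\mathbb 1\{h(S_i)=h(S_0)\}$$
has mean $\mu_i$ equal to the Jaccard similarity of the two $k$-mer sets. If the reads are treated separately, estimating every $\mu_i$ to within $\epsilon$ takes about $n/\epsilon^2$ comparisons.

The indicators $Y_1,\dots,Y_n$ are not independent, however. A hash function that favours a frequent $k$-mer collides on many reads at once. Baharav et al. [2] described this effect by a rank-one model in which hash functions act as crowd workers of varying reliability. Kamath, Baharav and Shomorony [1] combined that model with a bandit algorithm. They find the top $k$ reads with $\tilde O(H_2+\Delta^{-4})$ comparisons at constant confidence. Here $H_2$ is the usual bandit complexity and $\Delta$ is the gap between the $k$th and $(k+1)$th scores.

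This leaves a basic question open. The guarantee in [1] requires the model to be true, and it is no smaller than the bound available when dependence is ignored. *How many comparisons can the joint structure of the collisions actually save?* We answer this for every joint distribution. In the cost of estimation, the number of reads is replaced by the entropy of the collision pattern.

**Main contributions:** We consider algorithms that are valid for all distributions, and we measure their cost on each one.

1. The optimal budget for estimating all means is
$$\tilde\Theta\Big(\Big(\frac{\mathsf H(Y)}{\epsilon^2}+\frac n\epsilon\Big)\ln\frac1\delta\Big)\tag{1}$$
(Theorems 1 and 3). The lower bound also shows that the numbers of comparisons spent on the individual reads must, after rescaling, lie in the Slepian–Wolf region [18] of $Y$.
2. The distribution need not be known. A single algorithm competes with every model in a countable family. For a model described by $D$ bits it pays an extra $\tilde O(\sqrt{nD\ln(1/\delta)}/\epsilon)$, and a term of order $\sqrt{nD}/\epsilon$ is unavoidable (Theorem 2).
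3. For top-$k$ identification we give upper and lower bounds in terms of conditional entropies (Theorem 4). We then give a generalisation of $H_2$ that determines the optimal budget up to logarithmic factors, whenever the $k$th and $(k+1)$th means are bounded away from $0$ and $1$ (Theorem 5).

**Related work:** For independent arms, identification costs about $\sum_i\Delta_i^{-2}$ samples, where the $\Delta_i$ are the gaps [4, 5, 20]. Baharav and Tse [6] reduce this by evaluating all arms on common samples. They have no matching lower bound, and they point to dependence beyond pairs as the obstacle.

The closest work is by Saad, Blanchard and Verzelen [7], who use the same protocol as we do. Their best-arm bound is, up to logarithms,
$$\sum_{i\text{ suboptimal}}\ \min_{j:\mu_j>\mu_i}\Big\{\frac{\operatorname{Var}(Y_j-Y_i)}{(\mu_j-\mu_i)^2}+\frac1{\mu_j-\mu_i}\Big\},$$
and they leave sharp lower bounds under general dependence open. Theorem 5 supplies such a bound for binary rewards. Section 6 shows that the answer is not a function of the means and covariances.

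Covariance-based designs are also studied in multifidelity simulation [9, 10]. Correcting predictions by sampled residuals is classical [11], and it has recently been combined with low-rank completion for evaluating language models [12, 13]. To our knowledge, no earlier result gives matching bounds for every joint distribution, or relates the optimal budget to entropy.

We use several known ideas. The telescoping estimator is multilevel Monte Carlo [8]. Our choice of which entries to read combines the pinning argument of [14, 15] with the fact that a wrong prediction costs a bit of code length [16]. Models are learned with the averaged Bayes mixture [19]. Integrating conditional entropies along a random revealing process is the idea behind the area theorem of coding theory [17]. The main new step is Lemma 3, which extracts a predictor from an arbitrary valid algorithm.

**Outline of manuscript:** Section 2 defines the setting. Section 3 constructs the estimators and Section 4 gives the matching lower bound. Section 5 treats top-$k$ identification, and Section 6 gives examples. The remaining proofs are in the appendices.

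## 2 General Response Models

There are $n\ge2$ items and an unlimited supply of workers. Worker $j$ holds a vector $Y^j\in\{0,1\}^n$. These vectors are independent copies of $Y\sim P$, and $\mu=\mathbb EY$. Based on earlier responses and its own randomness, an algorithm assigns a set $B_j\subseteq[n]$ to worker $j$ and observes $Y^j_{B_j}$. The worker is not consulted again. The *budget* is $T=\sum_j|B_j|$. The algorithms analysed in [1] follow this protocol.

We assume nothing about $P$. For min-hashes of general sets, every $P$ with rational probabilities occurs. To see this, split the reference set into classes of proportions $P(y)$, and let set $i$ be the union of the classes with $y_i=1$.

**Tasks:** In *estimation*, an answer $\hat\mu$ is wrong if $\|\hat\mu-\mu\|_\infty>\epsilon$. In *top-$k$ identification*, a set of $k$ items is wrong if an omitted item has a strictly larger mean than a returned one. An algorithm is *$\delta$-correct* if, under every distribution, it returns a wrong answer with probability at most $\delta$. Throughout, $\delta\le1/4$ and $\epsilon\le1/2$.

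Let $T^*_{\rm est}(P)$ and $T^*_{\rm top}(P)$ be the infimum of $\mathbb E_PT$ over $\delta$-correct algorithms for the two tasks. A lower bound on these quantities applies even to an algorithm designed with $P$ in mind. For both tasks we also give algorithms that do not depend on $P$.

**Models:** A *model* is any distribution $Q$ on $\{0,1\}^n$. Its log-loss on a set $I$ of items is
$$L_Q(I)=\mathbb E_P\log\frac1{Q(Y_I)},\qquad L_Q=L_Q([n]).$$
This is increasing in $I$, and $L_P=\mathsf H(Y)$.

**Notation:** Entropies and $\log$ use base 2, while KL divergences use base $e$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n/\epsilon$, or in $n/\Delta$ for identification. They never hide a dependence on $\delta$. We write
$$K=(1-2\delta)\ln\frac{1-\delta}\delta\ \ge\ \frac13\ln\frac1\delta .$$

## 3 Model-Based Estimators

If a few of a worker's answers predict the others roughly, then many workers can be asked only those few questions. The bias of this prediction can be measured with a better predictor. That predictor costs more per worker, but it needs fewer workers, because the two predictions rarely differ. We repeat this over $\Lambda=\lceil\log(1/\epsilon)\rceil$ levels.

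Let $X=X(Y_I)\in\{-1,0,1\}^d$ be a vector of *targets* determined by a set $I$ of items. A *predictor* $(A,f)$ consists of a random set $A\subseteq[n]$, independent of $Y$, and a guess $f(A,Y_A)\in\{-1,0,1\}^d$. Its *size* is $\mathbb E|A|$, and its *error* on target $u$ is $\mathbb P(f_u\ne X_u)$.

**Algorithm 1: Multilevel estimation**

1. **Input:** $\epsilon$, $\delta$ and predictors $(A_\ell,f_\ell)$ for $\ell=1,\dots,\Lambda$.
2. Set $(A_0,f_0)=(\emptyset,0)$, $(A_{\Lambda+1},f_{\Lambda+1})=(I,X)$ and $M=110(\Lambda+1)\epsilon^{-2}\ln(2d/\delta)$.
3. For $\ell=1,\dots,\Lambda+1$, recruit $\lceil M2^{-\ell}\rceil$ workers. For each one, draw $A_{\ell-1}$ and $A_\ell$ afresh and assign their union. Let $Z_\ell$ be the average of $f_\ell-f_{\ell-1}$ over these workers.
4. **Return** $\sum_\ell Z_\ell$.

The errors of a predictor depend on $P$, so they must be tested. The *level-$\ell$ test with parameter $\eta$* evaluates the guess and the targets on $b_\ell=\lceil3\cdot2^\ell\ln(1/\eta)\rceil$ new workers. A target *passes* if it is guessed wrongly on at most $2^{1-\ell}b_\ell$ of them.

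**Lemma 1.**

*(a) The expected budget of Algorithm 1 is at most $3M\big(\sum_{\ell\le\Lambda}2^{-\ell}\mathbb E|A_\ell|+\epsilon|I|\big)$. If all errors at each level $\ell$ are at most $2^{2-\ell}$, then with probability at least $1-\delta$ the output is within $\epsilon$ of $\mathbb EX$ in every coordinate.*

*(b) A target with error above $2^{2-\ell}$ passes the level-$\ell$ test with probability at most $\eta$. A target with error at most $2^{-\ell}$ fails it with probability at most $\eta$.*

The proof is in Appendix A. We now take $X=Y$ and build the predictors from a model. The *$Q$-guess of $Y_i$ from $A$* is $Y_i$ itself if $i\in A$. Otherwise it is a most likely value of $Y_i$ under $Q(\cdot\mid Y_A)$, chosen arbitrarily if $Q(Y_A)=0$.

**Algorithm 2: Estimation with a model**

1. **Input:** $\epsilon$, $\delta$ and $Q$. Set $\eta=\delta/(8\Lambda n^2)$.
2. For $\ell=1,\dots,\Lambda$, set $J=[n]$ and $A_\ell=\emptyset$. Repeat the following *round* until $J$ is empty.
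   - Draw a uniformly random ordering $\pi_1,\pi_2,\dots$ of $J$, and assign $J$ to $b_\ell$ new workers.
   - Find the least $\tau\ge0$ such that at least half of the items of $J$ pass the level-$\ell$ test on these workers, using $Q$-guesses from $\{\pi_1,\dots,\pi_\tau\}$.
   - Let $f_\ell$ use these guesses for the passing items, and remove those items from $J$. Add $\pi_1,\dots,\pi_\tau$ to $A_\ell$.
3. **Return** the output of Algorithm 1 with these predictors and parameters $\epsilon,\delta/2$.

Each wrong guess contributes at least one bit to the log-loss. This limits how long the guesses can remain poor, as we show in Appendix B.

**Lemma 2.** *The sets built by Algorithm 2 satisfy $\mathbb E|A_\ell|\le(1+\log n)\,2^\ell L_Q$.*

**Theorem 1.** *For every model $Q$, Algorithm 2 is $\delta$-correct. There is an absolute constant $C$ such that, for every $P$,*
$$\mathbb E_PT\le C\Big(\frac{L_Q\,\Lambda^2\log n}{\epsilon^2}+\frac{n\Lambda}\epsilon\Big)\ln\frac n\delta .$$

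*Proof.* Given the past and the ordering, the $|J|(|J|+1)$ guessing rules that a round may examine are fixed before its workers are drawn. Since $|J|$ at least halves in each round, there are at most $4\Lambda n^2$ such rules in all. By Lemma 1(b), with probability at least $1-\delta/2$ no rule with error above $2^{2-\ell}$ passes at any level $\ell$. Lemma 1(a) then gives correctness.

The rounds cost at most $\sum_\ell2nb_\ell=O(n\epsilon^{-1}\ln(1/\eta))$. By Lemmas 1(a) and 2, the last step costs at most $3M(\Lambda(1+\log n)L_Q+\epsilon n)$ in expectation, where $M=O(\Lambda\epsilon^{-2}\ln(n/\delta))$. ∎

A poor model therefore raises the budget but does not affect validity. The algorithm runs in polynomial time whenever the conditional marginals of $Q$ can be computed in polynomial time. This includes mixtures of polynomially many product distributions, such as a fitted rank-one model.

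The model can also be learned. Let $\mathcal Q$ be a countable family of models with description lengths $D(Q)$ satisfying $\sum_Q2^{-D(Q)}\le1$.

**Theorem 2.**

*(a) There is a $\delta$-correct estimation algorithm such that, for every $P$ and every $Q\in\mathcal Q$,*
$$\mathbb E_PT=\tilde O\Big(\Big(\frac{L_Q}{\epsilon^2}+\frac n\epsilon\Big)\ln\frac1\delta+\frac{\sqrt{nD(Q)\ln(1/\delta)}}\epsilon\Big).$$

*(b) Let $D=nr$ for an integer $r$ with $32\le r\le1/(144\epsilon^2)$. There is a family of at most $2^D$ distributions, each of entropy at most $\log(r+1)$, such that every $\delta$-correct algorithm has $\mathbb E_PT\ge\sqrt{nD}/(48\epsilon)$ on some member $P$.*

The proof is in Appendix C. If $\mathcal Q$ consists of all rational distributions, then $\inf_QL_Q=\mathsf H(Y)$. A single algorithm then attains (1) for every $P$ as $\delta\to0$.

## 4 A Matching Lower Bound

Fix $P$ and a $\delta$-correct algorithm with $\mathbb E_PT<\infty$. For nonempty $B$, let $w_B$ be the expected number of workers assigned the set $B$. Then $N_i=\sum_{B\ni i}w_B$ is the expected number of responses on item $i$, and $\mathbb E_PT=\sum_iN_i$.

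**Theorem 3.** *For estimation with $\epsilon\le1/48$, every item satisfies $N_i\ge K/(7\epsilon)$, and every $J\subseteq[n]$ satisfies*
$$\sum_{i\in J}N_i\ \ge\ \frac{K\,\mathsf H(Y_J\mid Y_{J^c})}{50\,\epsilon^2\log^2(1/\epsilon)} .$$

Taking $J=[n]$ here and $Q=P$ in Theorem 1 gives our main result.

**Corollary (entropy law).** *For every distribution $P$ on $\{0,1\}^n$, every $\epsilon\le1/48$ and every $\delta\le1/4$,*
$$T^*_{\rm est}(P)=\tilde\Theta\Big(\Big(\frac{\mathsf H(Y)}{\epsilon^2}+\frac n\epsilon\Big)\ln\frac1\delta\Big).$$

The proof of Theorem 3 starts from the standard change of measure [5, Lemma 1], with the sets $B$ as arms. Suppose that $P\ll P'$ and that every answer that is right for $P$ is wrong for $P'$. The algorithm stops with such an answer with probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$. Wald's identity and the data processing inequality then give
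$$\sum_Bw_B\,\mathrm{KL}(P_B\|P'_B)\ge K,\tag{2}$$
where $P_B$ is the marginal on $B$.

We now apply the algorithm's assignments to a *single* worker. Give each set $B$ an independent Poisson clock of rate $w_B$, independent of $Y$. Let $U_s$ be the union of the sets whose clocks have rung by time $s$. Then $\mathbb E|U_s|\le s\,\mathbb E_PT$, and every set function $\varphi$ satisfies
$$\frac d{ds}\mathbb E\varphi(U_s)=\sum_Bw_B\,\mathbb E\big[\varphi(U_s\cup B)-\varphi(U_s)\big].\tag{3}$$
When we condition on $Y_{U_s}$, the set $U_s$ is known as well.

**Lemma 3.** *Let $X=X(Y)\in[-1,1]$ and $a>0$. Suppose that (2) holds for every $P'$ with the same support as $P$ and with $\mathbb E_{P'}X=\mathbb E_PX-a$. Then, for all $s>0$,*
$$\mathbb E\operatorname{Var}(X\mid Y_{U_s})\le\max\Big\{4a,\ \frac{a^2}{Ks}\Big\}.$$

The idea, carried out in Appendix D, is to tilt $P$ along the unpredictable part of $X$. If that part were large, the tilt would move the mean of $X$ without being noticed. The next lemma, proved in Appendix E, converts this decay of uncertainty into a bound on entropy.

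**Lemma 4.** *Let $J\subseteq[n]$ and $\lambda\ge2$. Suppose that each $i\in J$ has $N_i>0$ and a number $a_i\ge2^{-\lambda}$ such that*
$$\mathbb E\operatorname{Var}(Y_i\mid Y_{U_s\cup J^c})\le\max\{4a_i,\ a_i^2/(Ks)\}\quad\text{for all }s>0 .$$
*Then*
$$\mathsf H(Y_J\mid Y_{J^c})\le\sum_{i\in J}\Big(\frac{2\lambda^2a_i^2N_i}K+8\lambda a_i\Big).$$

*Proof of Theorem 3.* Obtain $P'$ by overwriting $Y_i$, independently with probability $6\epsilon$, by $1$ if $\mu_i\le1/2$ and by $0$ otherwise. This moves $\mu_i$ by at least $3\epsilon$, so (2) applies. Marginals on sets that avoid $i$ are unchanged. Since $P'\ge(1-6\epsilon)P$, every other divergence in (2) is at most $-\ln(1-6\epsilon)\le7\epsilon$. Hence $N_i\ge K/(7\epsilon)$.

Lemma 3 applies to $X=Y_i$ with $a=3\epsilon$, and conditioning on $Y_{J^c}$ as well can only lower the expected variance. So Lemma 4 applies with $a_i=3\epsilon$ and $\lambda=\log(1/\epsilon)>5.5$. Using $1\le7\epsilon N_i/K$, its $i$th term is at most
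$$(18\lambda^2+168\lambda)\,\epsilon^2N_i/K\le50\lambda^2\epsilon^2N_i/K .\qquad∎$$

## 5 Leveraging Dependence for Adaptivity

We turn to top-$k$ identification. For the analysis, label the items so that $\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_n$. The gaps are $\Delta_i=\mu_i-\mu_{k+1}$ for $i\le k$ and $\Delta_i=\mu_k-\mu_i$ for $i>k$. Define
$$\Delta=\mu_k-\mu_{k+1},\qquad H_1=\sum_i\Delta_i^{-2},\qquad R=\sum_i\Delta_i^{-1},\qquad\gamma=\min\{\mu_{k+1},1-\mu_k\}\le\tfrac12 .$$
The parameter $\gamma$ enters only the lower bounds. It is a constant under the assumptions of [1].

### 5.1 Identifying the top-$k$ alignments

List the items by increasing gap, starting with $k$ and $k+1$. Write $Y_{(j)}$ and $\Delta_{(j)}$ for the $j$th item in this list. Write $Y_{(<j)}$ and $Y_{(>j)}$ for the responses before and after it. We place our estimator inside a standard accept-and-reject scheme (compare [20]).

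**Algorithm 3: Adaptive model-based top-$k$**

1. **Input:** $k$, $\delta$ and $\mathcal Q$. Set $I_1=[n]$ and $k_1=k$.
2. For $r=1,2,\dots$, while $0<k_r<|I_r|$:
   - Estimate the means in $I_r$ using Theorem 2(a), with accuracy $\epsilon_r=2^{-r}$, failure probability $\delta2^{-r}$ and the marginals of the models in $\mathcal Q$.
   - Accept the items whose estimate exceeds the $(k_r+1)$th largest estimate by more than $2\epsilon_r$. Reject those whose estimate is more than $2\epsilon_r$ below the $k_r$th largest.
   - Let $I_{r+1}$ be the undecided items. Let $k_{r+1}$ be $k_r$ minus the number just accepted.
3. **Return** the accepted items, together with $I_r$ if $k_r=|I_r|$.

**Theorem 4.**

*(a) Algorithm 3, run with the restarts of Appendix C, is $\delta$-correct. For every $P$ with $\Delta>0$ and every $Q\in\mathcal Q$, its expected budget is*
$$\tilde O\Bigg(\Big(\sum_j\frac{\mathbb E_P\log\big(1/Q(Y_{(j)}\mid Y_{(<j)})\big)}{\Delta_{(j)}^2}+R\Big)\ln\frac1\delta+\sqrt{D(Q)H_1\ln\frac1\delta}\Bigg).$$
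*For $Q=P$, the $j$th numerator is $\mathsf H(Y_{(j)}\mid Y_{(<j)})$.*

*(b) For every such $P$,*
$$T^*_{\rm top}(P)\ge\frac{\gamma K}{12\log^2(4/\Delta)}\sum_{j\ge3}\frac{\mathsf H(Y_{(j)}\mid Y_{(>j)},Y_k,Y_{k+1})}{\Delta_{(j)}^2}.$$

The proof is in Appendix F. The classical bound $H_1$ charges each item a full bit. Part (a) charges it only for what the harder items leave unexplained. If all gaps are of order $\Delta$ and $\mathsf H(Y)\ge3$, both entropy sums are of order $\mathsf H(Y)/\Delta^2$.

### 5.2 The optimal budget for arbitrary gaps

When the gaps differ widely, the two sums in Theorem 4 need not agree. We therefore define a quantity that covers all cases.

For $i\le k<l$, let $\Delta_{il}=\mu_i-\mu_l$. For $m>0$, let $q(m)$ be the least size of a predictor whose error on each target $Y_i-Y_l$ is at most $m\Delta_{il}^2$. This is roughly the error that $m$ workers can correct. Define
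$$G=\sup_{m>0}\ m\,q(m).$$
Reading all items with $m\Delta_i^2<1$ meets the constraints. Hence $G\le\max_jj/\Delta_{(j)}^2$, which is the two-sided form of $H_2$.

**Theorem 5.** *For every $P$ with $\Delta>0$,*
$$\frac{\gamma K}{41}\,(G+R)\ \le\ T^*_{\rm top}(P)\ \le\ \tilde O\Big((G+R)\ln\frac1\delta\Big).$$
*Moreover, one $\delta$-correct algorithm meets the upper bound for all such $P$, up to an additive term $O(n2^n/\Delta^2)$ that does not depend on $\delta$.*

The proof is in Appendix G.

## 6 Examples

**The rank-one model:** Suppose that the $Y_i$ are independent $\mathrm{Ber}(u_iv)$ variables given a random worker quality $v$, with $u_i,v\in[c,C]\subset(0,1)$. A predictor that does not read $Y_i$ errs on a difference involving it with probability at least $c'=\min\{c^2,1-C^2\}$. Each item with $m\Delta_i^2\le c'/2$ must therefore be read with probability at least $1/2$.

Thus $G$ is of order $\max_jj/\Delta_{(j)}^2$, and $T^*_{\rm top}=\tilde\Theta(H_1\ln(1/\delta))$. No $\Delta^{-4}$ term is needed. Within this model, an algorithm that is valid for all distributions gains at most logarithmic factors from the dependence.

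**Error-free reads:** Suppose that each read is an interval of $W$ $k$-mers in a linear genome whose $k$-mers are distinct. If a read collides with $S_0$, so does every read with a smaller shift in the same direction. There are thus at most $(n+1)^2$ collision patterns, and $\mathsf H(Y)\le2\log(n+1)$. The shifts determine $P$, so we can take $D=n\log(2W)$.

Without knowing the shifts, the algorithm of Theorem 2 estimates all similarities with
$$\tilde O\big((\epsilon^{-2}+n\epsilon^{-1}\sqrt{\log 2W})\ln(1/\delta)\big)$$
comparisons. It remains valid if the reads do contain errors or repeats.

**Covariances do not determine the budget:** Let $n=2^d$, $k=1$ and $\Delta\le1/4$. Take $Z$ uniform in $\mathbb F_2^d$, and let $n-1$ items respond with the nonzero linear functions of $Z$. Let the remaining item be an independent $\mathrm{Ber}(1/2+\Delta)$ variable. Then $\mathsf H(Y)\le d+1$, so Theorem 4(a) with $\mathcal Q=\{P\}$ gives
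$$T^*_{\rm top}=\tilde O\big((\Delta^{-2}+n/\Delta)\ln(1/\delta)\big).$$

The responses are pairwise independent, so the product distribution with the same means has the same covariance matrix. By Theorem 4(b), that distribution requires $\tilde\Omega(n\Delta^{-2}\ln(1/\delta))$ responses. The pairwise bound of [7] is of order $n/\Delta^2$ for both.

## 7 Discussion

The savings available from joint structure are determined by how well a worker's responses can be predicted from one another. For estimation this is measured by entropy, and for top-$k$ identification by $G$. A model such as the rank-one model does not have to be true to be useful, and its log-loss bounds the budget it will need.

The results have three limitations. They are tight only up to logarithmic factors. Learning over a general family $\mathcal Q$, and finding the predictors in Theorem 5, need not be computationally efficient. Finally, the lower bounds assume that only the binary responses are observed and that each worker's questions are fixed before it answers. They do not cover algorithms that choose one question to a worker after seeing that worker's answer to another.

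# Appendices

## A Proof of Lemma 1

(a) We have $1/\epsilon\le2^\Lambda<2/\epsilon$. Thus $M2^{-\ell}\ge1$ at every level, and level $\ell$ uses at most $2M2^{-\ell}$ workers. Each costs at most $\mathbb E|A_{\ell-1}|+\mathbb E|A_\ell|$ in expectation. Summing over the levels gives the budget bound.

The expectations telescope, so the output has mean $\mathbb EX$. Fix a target. The error bound $2^{2-\ell}$ also holds for $\ell=0$ and $\ell=\Lambda+1$. The difference $f_\ell-f_{\ell-1}$ therefore has absolute value at most $2$ and is nonzero with probability at most $12\cdot2^{-\ell}$.

The estimation error is a sum of independent centred terms, one for each worker. Their total variance is at most $48(\Lambda+1)/M$. Each has absolute value at most $4\cdot2^{\Lambda+1}/M\le16/(\epsilon M)$. By Bernstein's inequality, the error exceeds $\epsilon$ with probability at most
$$2\exp\Big(-\frac{\epsilon^2M}{96(\Lambda+1)+11}\Big)\le\frac\delta d .$$
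A union bound over the targets finishes the proof.

(b) Let $x=2^{-\ell}b_\ell\ge3\ln(1/\eta)$. By the Chernoff bounds, a binomial variable with mean at least $4x$ is at most $2x$ with probability at most $e^{-x/2}$. One with mean at most $x$ exceeds $2x$ with probability at most $e^{-x/3}$. ∎

## B Proof of Lemma 2

We may assume $L_Q<\infty$. A level has at most $1+\log n$ rounds. It suffices to show that $\mathbb E\tau\le2^\ell L_Q$ in each round, given the past.

For $0\le t<|J|$, sum over the $b_\ell$ workers of the round to define
$$W_t=\sum_j\log\frac1{Q\big(Y^j_{\pi_{t+1}}\mid Y^j_{\pi_1},\dots,Y^j_{\pi_t}\big)}\ \ge0 .$$
By the chain rule, $\sum_tW_t=\sum_j\log(1/Q(Y^j_J))$ for every ordering. Hence $\mathbb E\sum_tW_t\le b_\ell L_Q$.

Condition on the responses and on $\pi_1,\dots,\pi_t$. These determine whether $t<\tau$. If $t<\tau$, more than half of the items of $J$ fail the test with guesses from $\{\pi_1,\dots,\pi_t\}$, and none of the failing items lies in that set. So $\pi_{t+1}$ is a failing item with probability at least $1/2$.

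A failing item is guessed wrongly on more than $2^{1-\ell}b_\ell$ workers. On each of them, its true value has conditional probability at most $1/2$ under $Q$. Hence $W_t\ge2^{1-\ell}b_\ell$ when $\pi_{t+1}$ fails, and
$$\mathbb EW_t\ge2^{-\ell}b_\ell\,\mathbb P(t<\tau).$$
Summing over $t$ gives $2^{-\ell}b_\ell\,\mathbb E\tau\le b_\ell L_Q$. ∎

## C Proof of Theorem 2

We use the following restart scheme here and in Appendices F and G.

**Lemma 5.** *Consider independent attempts $t=1,2,\dots$. Suppose that attempt $t$ uses at most $2n2^t$ responses and, under every distribution, returns a wrong answer with probability at most $\delta2^{-t}$. Then running attempts until one answers is $\delta$-correct. If under $P$ each attempt $t\ge t_0$ answers with probability at least $3/4$, then $\mathbb E_PT\le6n2^{t_0}$.*

*Proof.* Correctness follows from a union bound. The expected budget is at most
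$$\sum_{t\le t_0}2n2^t+\sum_{t>t_0}2n2^t4^{t_0-t}\le6n2^{t_0}.\qquad∎$$

**Part (a).** Add the uniform distribution to $\mathcal Q$ with $D=1$, and increase the other description lengths by one. This does not change the claimed bound. Let $\bar Q$ be the mixture of i.i.d. sequences with prior proportional to $2^{-D(Q)}$.

Attempt $t$ assigns all items to $m=2^t$ workers and forms the model
$$\hat Q=\frac1m\sum_{j=0}^{m-1}\bar Q(\,\cdot\mid Y^1,\dots,Y^j).$$
By convexity and the chain rule, every $Q\in\mathcal Q$ satisfies
$$\mathbb EL_{\hat Q}\le\frac1m\,\mathbb E\log\frac1{\bar Q(Y^1,\dots,Y^m)}\le L_Q+\frac{D(Q)}m .$$
The attempt then runs Algorithm 2 with $\hat Q$ and failure probability $\delta2^{-t}$. It aborts if that run would use more than $n2^t$ responses. By Theorem 1, the unaborted run has expected budget at most
$$F(t)=\kappa\,\Big(t+\ln\frac1\delta\Big)\inf_Q\Big(\frac{L_Q+D(Q)2^{-t}}{\epsilon^2}+\frac n\epsilon\Big),\qquad\kappa=\tilde O(1).$$

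Let $t_0$ be the least $t\ge1$ with $F(t)\le n2^t/4$. The ratio $F(t)/2^t$ is nonincreasing, so by Markov's inequality Lemma 5 applies with this $t_0$. Taking $Q$ uniform shows that $t_0=O(\log(n/\epsilon)+\ln(1/\delta))$.

If $t_0=1$ we are done. Otherwise $x=n2^{t_0-1}$ satisfies, for every $Q$,
$$x<4F(t_0-1)\le\tilde O\Big(\ln\frac1\delta\Big)\Big(\frac{L_Q}{\epsilon^2}+\frac n\epsilon+\frac{nD(Q)}{x\epsilon^2}\Big).$$
Solving for $x$ gives the bound.

**Part (b).** Let $p=12\epsilon/\sqrt r$, so that $rp\le1$. Each matrix $V\in\{0,1\}^{n\times r}$ defines a distribution as follows. For each $u\in[r]$, with probability $p$ a worker has type $u$ and holds column $u$ of $V$. With the remaining probability it holds the zero vector. The entropy is at most $\log(r+1)$, and $\mu_i=p\sum_uV_{iu}$.

Draw $V$ uniformly, and reveal each worker's type after its assignment has been made. Suppose that $\mathbb ET\le n/(4p)$ on average over $V$. The expected number of entries of $V$ that are seen is at most $rp\,\mathbb ET\le nr/4$. So, with probability at least $1/2$, some row has at least $r/2$ unseen entries at the end.

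Given everything observed, these entries are independent fair bits. Their sum takes any given value with probability at most $\sqrt{2/r}$. The estimate for that row is therefore within $\epsilon$ with probability at most
$$\Big(\frac{2\epsilon}p+1\Big)\sqrt{\frac2r}=\frac{\sqrt2}6+\sqrt{\frac2r}<\frac12 .$$
The error probability then exceeds $1/4$, a contradiction. Hence some $V$ has $\mathbb ET>n/(4p)=\sqrt{nD}/(48\epsilon)$. ∎

## D Proof of Lemma 3

Norms and conditional expectations are taken in $L^2(P)$. For a fixed set $U$, let $\xi_U=X-\mathbb E[X\mid Y_U]$. Write $\mathbb E_s$ for the average over $U\sim U_s$, and define
$$\rho(s)=\mathbb E_s\|\xi_U\|^2 .$$
This is the quantity to be bounded. By (3), it is differentiable and nonincreasing.

Fix $s$ with $\rho(s)\ge4a$, and let $g=\mathbb E_s\xi_U$. This is a function of $Y$ satisfying
$$|g|\le2,\qquad\mathbb E_Pg=0,\qquad\mathbb E_P[gX]=\rho(s).$$
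Put $\theta=a/\rho(s)\le1/4$ and $P'=(1-\theta g)P$. Then $P'$ is a distribution with the same support as $P$, and $\mathbb E_{P'}X=\mathbb E_PX-a$. So (2) holds for $P'$.

Let $g_B=\mathbb E[g\mid Y_B]$, so that $P'_B=(1-\theta g_B)P_B$. We have $\mathbb E_Pg_B=0$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Therefore
$$\mathrm{KL}(P_B\|P'_B)=-\mathbb E_P\ln(1-\theta g_B)\le\theta^2\|g_B\|^2 .$$
Next,
$$\|g_B\|^2\le\mathbb E_s\big\|\mathbb E[\xi_U\mid Y_B]\big\|^2\le\mathbb E_s\big\|\mathbb E[\xi_U\mid Y_{U\cup B}]\big\|^2=\mathbb E_s\big[\|\xi_U\|^2-\|\xi_{U\cup B}\|^2\big].$$
The first step is Jensen's inequality, and the second projects onto a larger subspace. The third is Pythagoras' theorem, since $\xi_U-\mathbb E[\xi_U\mid Y_{U\cup B}]=\xi_{U\cup B}$.

Multiply by $w_B$ and sum over $B$. By (2) and (3),
$$K\le-\theta^2\rho'(s)=a^2\,\frac d{ds}\frac1{\rho(s)} .$$
If $\rho(s)\ge4a$, the same is true at all earlier times, so this inequality holds on $[0,s]$. Integrating gives $1/\rho(s)\ge Ks/a^2$. ∎

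## E Proof of Lemma 4

Let $\varphi(U)=\mathsf H(Y\mid Y_{U\cup J^c})$ and $\phi_i(s)=\mathbb E_s\,\mathsf H(Y_i\mid Y_{U\cup J^c})$. By subadditivity,
$$\varphi(U)-\varphi(U\cup B)=\mathsf H(Y_B\mid Y_{U\cup J^c})\le\sum_{i\in B\cap J}\mathsf H(Y_i\mid Y_{U\cup J^c}).$$
Every $i\in J$ has $N_i>0$, so $\mathbb E\varphi(U_s)\to0$ as $s\to\infty$. Integrating (3) gives
$$\mathsf H(Y_J\mid Y_{J^c})\le\sum_{i\in J}N_i\int_0^\infty\phi_i(s)\,ds.\tag{4}$$

Fix $i$, and write $a=a_i$ and $x=\max\{4a,a^2/(Ks)\}$. Let $h_2$ be the binary entropy function. Since $\min\{p,1-p\}\le2p(1-p)$, Jensen's inequality gives $\phi_i(s)\le h_2(\min\{1/2,2x\})$.

If $2x\le1/2$, then $h_2(2x)\le2x\log(e/(8a))\le2\lambda x$. If $2x>1/2$, then $2\lambda x>1$. In both cases,
$$\phi_i(s)\le\min\{1,2\lambda x\}.$$

Let $s_0=a/(4K)$ and $b=2\lambda a^2/K$. For $s\le s_0$ we have $2\lambda x=b/s$. Also $s_0/b\le1/(16a)$. Therefore
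$$\int_0^{s_0}\phi_i(s)\,ds\le b\,\Big(1+\max\Big\{0,\ln\frac1{16a}\Big\}\Big)\le\lambda b=\frac{2\lambda^2a^2}K .$$

After time $s_0$, the clocks of sets containing $i$ ring at total rate $N_i$. Once one rings, the conditional entropy of $Y_i$ is zero, and until then it cannot increase. Hence $\phi_i(s)\le e^{-(s-s_0)N_i}\phi_i(s_0)$ for $s\ge s_0$, and
$$N_i\int_{s_0}^\infty\phi_i(s)\,ds\le\phi_i(s_0)\le8\lambda a .$$
Substituting the two bounds into (4) proves the lemma. ∎

## F Proof of Theorem 4

**Part (a).** As in Appendix C, we may assume that $\mathcal Q$ contains the uniform distribution with $D=1$. This is harmless because $\sqrt{H_1}\le R$. Attempt $t$ runs Algorithm 3 with $\delta'=\delta2^{-t}$ in place of $\delta$, and aborts if it would use more than $2n2^t$ responses.

Call iteration $r$ *accurate* if all its estimates are within $\epsilon_r$. With probability at least $1-\delta'$, all iterations are accurate. In an accurate iteration, the order statistics of the estimates are also within $\epsilon_r$ of those of the means in $I_r$. An accepted item then lies in every optimal $k_r$-subset of $I_r$, and a rejected item lies in none. So the answer is right whenever all iterations are accurate, even if there are ties.

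Now let $\Delta>0$. As long as all iterations are accurate, iteration $r$ decides every remaining item with $\Delta_i>4\epsilon_r$. Hence $I_r\subseteq\{i:\Delta_i\le8\epsilon_r\}$, and there are at most $\log(8/\Delta)$ iterations.

Let $c_j$ be the $j$th numerator in the theorem. By monotonicity of $L_Q(\cdot)$ and the chain rule,
$$L_Q(I_r)\le\sum_{j:\,\Delta_{(j)}\le8\epsilon_r}c_j .$$
Each item satisfies $\sum_{r:\Delta_i\le8\epsilon_r}\epsilon_r^{-2}=O(\Delta_i^{-2})$ and $\sum_{r:\Delta_i\le8\epsilon_r}\epsilon_r^{-1}=O(\Delta_i^{-1})$. Also $|I_r|/\epsilon_r^2\le64H_1$.

Consider the iterations of the unaborted run that are preceded only by accurate ones. By Theorem 2(a), their total expected budget is at most
$$F(t)=\kappa\inf_Q\Big[\Big(\sum_j\frac{c_j}{\Delta_{(j)}^2}+R\Big)\Big(t+\ln\frac1\delta\Big)+\sqrt{D(Q)H_1\Big(t+\ln\frac1\delta\Big)}\Big],\qquad\kappa=\tilde O(1).$$
If $F(t)\le n2^t/4$, attempt $t$ answers with probability at least $1-1/8-\delta'\ge3/4$.

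Let $t_0$ be the least such $t\ge1$. The ratio $F(t)/2^t$ is nonincreasing, and the uniform model gives $t_0=O(\log(n/\Delta)+\ln(1/\delta))$. Either $t_0=1$ or $n2^{t_0}<8F(t_0-1)$. Since $R\ge n$, Lemma 5 gives the claim in both cases.

**Part (b).** Assume $\gamma>0$, and fix a $\delta$-correct algorithm with $\mathbb E_PT<\infty$.

For $l>k$, overwrite $Y_l$ by $1$ with probability $p<1$, where $1-p<(1-\mu_k)/(1-\mu_l)$. The new mean of item $l$ exceeds $\mu_k$, so (2) gives $-N_l\ln(1-p)\ge K$. Letting $p$ decrease to its limit gives
$$K\le N_l\ln\Big(1+\frac{\Delta_l}{1-\mu_k}\Big)\le\frac{N_l\Delta_l}\gamma .$$
Overwriting by $0$ treats the items $i\le k$ in the same way. Thus
$$N_i\ge\gamma K/\Delta_i\qquad\text{for all }i.\tag{5}$$

For $i\le k<l$, lowering the mean of $Y_i-Y_l$ by $2\Delta_{il}$ makes the answer $\{1,\dots,k\}$ wrong. Lemma 3 therefore gives
$$\mathbb E\operatorname{Var}(Y_i-Y_l\mid Y_{U_s})\le\max\Big\{8\Delta_{il},\ \frac{4\Delta_{il}^2}{Ks}\Big\}.\tag{6}$$

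Let $J$ avoid $k$ and $k+1$. Given $Y_{J^c}$, both $Y_k$ and $Y_{k+1}$ are known. Pair each $i\in J$ with $k+1$ if $i<k$, and with $k$ otherwise. Then (6) verifies the hypothesis of Lemma 4 with $a_i=2\Delta_i$ and $\lambda=\log(4/\Delta)$. Using (5), $\gamma\le1/2$ and $\lambda\ge2$,
$$\mathsf H(Y_J\mid Y_{J^c})\le\sum_{i\in J}\Big(\frac{8\lambda^2\Delta_i^2N_i}K+16\lambda\Delta_i\Big)\le\frac{12\lambda^2}{\gamma K}\sum_{i\in J}\Delta_i^2N_i .$$

Take $J$ to be the items in positions $3,\dots,t$ of the list. By the chain rule, the left side is $\sum_{j=3}^t\mathsf H(Y_{(j)}\mid Y_{(>j)},Y_k,Y_{k+1})$. Multiply by $\Delta_{(t)}^{-2}-\Delta_{(t+1)}^{-2}\ge0$, with the convention $\Delta_{(n+1)}^{-2}=0$. Summing over $t=3,\dots,n$ gives the claim. ∎

## G Proof of Theorem 5

**Lower bound.** Assume $\gamma>0$, and fix a $\delta$-correct algorithm with $\mathbb E_PT<\infty$. Given $m>0$, put $s=16/(Km)$ and
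$$A=U_s\cup\{i:\Delta_i<32/m\}.$$
Guess $Y_i-Y_l$ by the integer nearest to its conditional mean given $Y_A$.

If $\Delta_{il}<32/m$, both items lie in $A$ and the guess is exact. Otherwise, by Chebyshev's inequality, the error is at most four times the left side of (6). This is at most $\max\{32\Delta_{il},m\Delta_{il}^2\}=m\Delta_{il}^2$. Hence
$$m\,q(m)\le m\,\mathbb E|A|\le16\,\mathbb E_PT/K+32R .$$
By (5), $R\le\mathbb E_PT/(\gamma K)$. Since $\gamma\le1/2$, we obtain $G+R\le41\,\mathbb E_PT/(\gamma K)$.

**Proposals.** A *proposal* consists of:

- a set $\mathcal C$ of $k$ items;
- an accuracy $\epsilon_{il}\in\{1/2,1/4,\dots\}$ for each pair $i\in\mathcal C$, $l\notin\mathcal C$;
- for each accuracy $\epsilon$ that occurs, predictors at levels $1,\dots,\log(1/\epsilon)$ whose targets are the differences $Y_i-Y_l$ with $\epsilon_{il}=\epsilon$.

To *check* a proposal with parameter $\delta'$, test every predictor at its level, and run Algorithm 1 once for each accuracy. Divide $\delta'$ equally among the tested predictor–target pairs and the runs. Return $\mathcal C$ if all targets pass and each estimated difference exceeds its accuracy. Otherwise return nothing.

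Lemma 1 gives two properties.

1. Under any distribution for which $\mathcal C$ is wrong, some difference has negative mean. So $\mathcal C$ is returned with probability at most $\delta'$.
2. Suppose that each difference has mean above $2\epsilon_{il}$ and that all errors at each level $\ell$ are at most $2^{-\ell}$. Then $\mathcal C$ is returned with probability at least $1-\delta'$.

The assignments made in a check do not depend on the responses. Its expected budget therefore depends only on the proposal and on $\delta'$. We call this its *cost*.

**A cheap proposal for $P$.** Take $\mathcal C=\{1,\dots,k\}$ and choose accuracies with $4\epsilon_{il}<\Delta_{il}\le8\epsilon_{il}$. For accuracy $\epsilon$ and level $\ell$, use a predictor attaining $q(m)$ at $m=2^{-\ell}/(128\epsilon^2)$. Its errors on the relevant targets are at most $2^{-\ell-1}$, and its size is at most $128\,G\epsilon^22^\ell$.

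These targets are determined by $I=\{i:\Delta_i\le8\epsilon\}$, and $|I|/\epsilon\le8R$. The level-$\ell$ test costs at most $b_\ell(|I|+128\,G\epsilon^22^\ell)$, where $2^\ell\le1/\epsilon$. There are $O(\log(2/\Delta))$ accuracies. Together with Lemma 1(a), this bounds the cost by $F\ln(1/\delta')$, where $F=\tilde O(G+R)$.

Let attempt $t$ check this proposal with $\delta'=\delta2^{-t}$, aborting if it would use more than $n2^t$ responses. By property 2 and Markov's inequality, it answers with probability at least $1-1/8-1/16$ once
$$n2^t\ge16F\,\big(t+\ln(1/\delta)\big).\tag{7}$$
Since $G+R\le2n/\Delta^2$, condition (7) holds for all $t$ from some $t_0$ with $n2^{t_0}=\tilde O((G+R)\ln(1/\delta))$. Property 1 and Lemma 5 now give the upper bound on $T^*_{\rm top}(P)$.

**An algorithm that does not depend on $P$.** Attempt $t$ first assigns all items to $2^t$ workers and forms their empirical distribution $\hat P$. Call a proposal *admissible* if, under $\hat P$, each difference has mean in $(3\epsilon_{il},9\epsilon_{il})$ and all errors at each level $\ell$ are at most $\frac34\,2^{-\ell}$.

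The attempt checks an admissible proposal of least cost, if there is one, on new workers. It uses the same $\delta'$ and the same abort rule as above. By property 1 and Lemma 5, the algorithm is $\delta$-correct.

The total variation distance satisfies $\mathbb E\,d_{\rm TV}(P,\hat P)\le\frac12\sqrt{2^n/2^t}$. So there is an absolute constant $C$ such that, once $2^t\ge C2^n/\Delta^2$, we have $d_{\rm TV}(P,\hat P)\le\Delta/40$ with probability at least $15/16$. Assume this event.

Passing between $P$ and $\hat P$ changes the mean of a difference by at most $\Delta/20$, and an error by at most $\Delta/40$. Every admissible proposal therefore has $\mathcal C=\{1,\dots,k\}$ and all accuracies at least $\Delta/10$. The same is true of the cheap proposal above. For such an accuracy $\epsilon$, means change by at most $\epsilon/2$ and errors by at most $\epsilon/4\le2^{-\ell}/4$.

It follows that the cheap proposal is admissible, and that every admissible proposal satisfies the hypotheses of property 2 under $P$. If (7) also holds, the attempt answers with probability at least $1-1/16-1/8-1/16=3/4$. Lemma 5 gives
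$$\mathbb E_PT=\tilde O\big((G+R)\ln(1/\delta)\big)+O\big(n2^n/\Delta^2\big).\qquad∎$$
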